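\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Massump}{Assumption}
\renewcommand{\theMassump}{M.\arabic{Massump}}
\newtheorem{Fassump}{Assumption}
\renewcommand{\theFassump}{F.\arabic{Fassump}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
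\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\vout}{v_{\mathrm{out}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact attainability of autocovariances is undecidable\\ for Poisson time series and for\\ high-dimensional count factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric sequence is the autocovariance function of a stationary Gaussian time series exactly when it is nonnegative definite. This work shows that no algorithmic criterion can play the same role for count time series. Given a rational mean and finitely many rational autocorrelations, with zeros at all later lags, it is undecidable whether some stationary series with Poisson marginals has these moments. The same is true for negative binomial marginals. A second result holds for every fixed nondegenerate count marginal with rational mean and finite variance. It is undecidable whether the autocovariances of a dynamic factor model, with rational parameters and periodically repeated loadings, can be attained with this marginal in every dimension, even when all correlations are arbitrarily small. The number of lags in the first problem and the number of factors in the second are part of the input. In both problems, the attainable cases cannot even be listed by an algorithm. Hence no model class for which a match can be certified effectively reaches them all. The results concern exact attainability, and the first is proved using marginals with small means.
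\end{abstract}

{\small \textit{MSC2020---} Primary 62M10, 60G10; secondary 03D35, 62H25.}

\section{Introduction}
\label{se:intro}

This work asks which second-order structures a stationary count time series can have. Let $\{X_t\}_{t\in\ZZ}$ have components in $\NN_0=\{0,1,2,\ldots\}$. Modeling often starts from a marginal distribution, such as Bernoulli, Poisson or negative binomial, together with an autocovariance function (ACVF), such as that of a moving average or of a dynamic factor model (DFM). The most basic question about such a pair is whether any series has both features.

For Gaussian marginals the answer is classical. Every symmetric nonnegative definite sequence is an ACVF, and Herglotz's theorem restates this condition in terms of the spectrum \citep{BD91}. No comparable result is available for counts. Instead there are many constructions, based for example on thinning, hidden states or renewal sequences, each with its own range of ACVFs. See \citet{Davis21} for a review and \citet{KL23} for the Poisson case. \citet{Jia23} raise the existence question explicitly. They observe that nonnegative definiteness does not suffice for Poisson marginals, and that Kolmogorov's consistency criterion offers no constructive substitute.

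The model of \citet{Jia23} discretizes a latent Gaussian series, and attains every correlation that is possible for a single pair of variables \citep{Whitt76}. It was carried to high dimensions by \citet{DLP24} and, with a latent DFM, by \citet{KDFP}; see also \citet{Crawford26}. Our starting point is \citet{KDFP}. They motivate their model by the lack of a count class that spans the possible dependence structures as linear models do for continuous data, and by the generality of its ACVF. They also let the dimension grow while a finite number of factors drives the dependence. This suggests two questions. Can a model class with checkable conditions attain all the ACVFs that count marginals allow? And which factor structures can the counts themselves have as the dimension grows?

Existence questions of this kind have a long history. For two-valued processes they go back to \citet{McMillan55}; see also \citet{Masry72}. For point processes and random sets, necessary and sufficient conditions are known in the form of infinite families of inequalities \citep{KLS11,LM15}. For a finite binary vector the problem is a linear program, and it is NP-complete \citep{Pitowsky91}. \citet{GH02} give a linear programming procedure for finite vectors with continuous marginals. They also exhibit feasible covariance matrices that no Gaussian copula attains. For stationary fields on $\ZZ^2$, related questions about local marginals are undecidable, because they contain tiling problems \citep{GKLS17,WN18}. That argument needs two lattice directions. On $\ZZ$, every consistent local marginal extends to a stationary Markov chain of finite order. We know of no earlier undecidability result for the existence of a time series with given one-dimensional marginals and ACVF.

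We prove that the first question has a negative answer and that the second has no algorithmic one. More precisely:
\begin{itemize}\itemsep=0.1em
\item No algorithm decides, given a rational mean and a rational moving average autocorrelation function of arbitrary order, whether a univariate stationary Poisson series has these moments. This problem is Turing equivalent to the halting problem. The same holds for negative binomial marginals (Theorem \ref{th:uni}).
\item Fix any nondegenerate count marginal with rational mean and finite variance. No algorithm decides whether a rational DFM covariance structure, with an arbitrary number of factors and periodically repeated loadings, is attainable in all dimensions (Theorem \ref{th:factor}).
\item In both settings, any model class whose successes can be certified by an algorithm misses infinitely many attainable cases (Corollary \ref{co:class}).
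\end{itemize}
These statements are about matching an ACVF exactly. The attainable instances used in the proofs lie on the boundary of the attainable set, and the results do not rule out approximate matching.

Section \ref{se:problem} formulates the two problems. Section \ref{se:theory} gives the assumptions and results and describes the reductions behind them. Section \ref{se:conclusion} lists open questions. All proofs are in Appendix \ref{ap:proofs}.

\section{Attainable second-order structures}
\label{se:problem}

\subsection{Problem formulation}

Throughout, $F$ is a distribution on $\NN_0$ with probabilities $p_k$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Stationarity is meant in the strict sense.

A vector $\rho=(\rho(1),\ldots,\rho(q))\in\QQ^q$ is \emph{$F$-attainable} if some stationary series $\{X_t\}$ has marginal $F$ and
\begin{equation}\label{e:maq}
\Corr(X_{t+h},X_t)=\begin{cases}\rho(h), & 1\le h\le q,\\ 0, & h>q.\end{cases}
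\end{equation}

For the multivariate problem, a \emph{factor specification} is a triple $(\Lambda,\Psi,\Sigma_\eta)$ of rational matrices. Here $\Lambda$ is $d_0\times r$, $\Psi$ is $r\times r$ with spectral radius below one, and $\Sigma_\eta$ is an $r\times r$ covariance matrix, possibly singular. Let $\Sigma_Y(h)=\E[Y_{t+h}Y_t']$ be the ACVF of the stationary vector autoregression
\[
Y_t=\Psi Y_{t-1}+\eta_t,
\]
where $\{\eta_t\}$ is white noise with covariance $\Sigma_\eta$. Extend the rows $\lambda_1',\ldots,\lambda_{d_0}'$ of $\Lambda$ periodically by $\lambda_{i+d_0}=\lambda_i$. The specification is \emph{$F$-attainable in dimension $d$} if some stationary $d$-vector series has all marginals equal to $F$ and
\begin{equation}\label{e:dfm}
\Cov(X_{i,t+h},X_{j,t})=\lambda_i'\Sigma_Y(h)\lambda_j\qquad\text{whenever } i\ne j\text{ or }h\ne0 .
\end{equation}
Thus the counts have the second-order properties of $\mu+\lambda_i'Y_t+\varepsilon_{i,t}$, with uncorrelated idiosyncratic errors. This is the structure that \citet{KDFP} place on the latent series. Repeating the loadings gives a finite description of a model whose dimension grows.

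\begin{remark}\label{re:weak}
Both notions are unchanged if stationarity is dropped and only the marginals and covariances are prescribed. Indeed, average the law of such a series over its first $n$ time shifts, and take a weak limit along a subsequence. The fixed marginal gives tightness and uniform integrability of all products of two variables. The limit is therefore stationary, with the same marginals and covariances.
\end{remark}

\subsection{Relation between count and Gaussian existence conditions}

If $F$ is replaced by $\mathcal N(\mu,\sigma^2)$, both problems are elementary. The vector $\rho$ is attainable if and only if $1+2\sum_{h=1}^q\rho(h)\cos(h\omega)\ge0$ for all $\omega$. This says that a rational polynomial is nonnegative on an interval, which can be checked in finitely many steps. A factor specification is attainable in every dimension if and only if $\lambda_i'\Sigma_Y(0)\lambda_i\le\sigma^2$ for $i=1,\ldots,d_0$.

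For counts these conditions remain necessary. The latent Gaussian model
\begin{equation}\label{e:latent}
X_t=F^{-1}(\Phi(Z_t)),
\end{equation}
with $\{Z_t\}$ a standard Gaussian stationary series and $\Phi$ its marginal distribution function, supplies a sufficient condition. Its autocorrelations are $L(R_Z(h))$, where $R_Z$ is the latent autocorrelation function and $L$ is an increasing link function determined by $F$ \citep{Jia23}. So $\rho$ is attainable whenever its image under $L^{-1}$ is defined and nonnegative definite. The results below show that no effective refinement closes the gap between necessary and sufficient conditions.

\section{Theoretical properties}
\label{se:theory}

\subsection{Notions from computability}
\label{sse:comput}

A set of finitely described objects is \emph{recursively enumerable} (r.e.) if an algorithm lists its members. Equivalently, some algorithm terminates exactly on the inputs that belong to the set. A decidable set is r.e., so failing to be r.e.\ is stronger than being undecidable. We use two classical results.

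A \emph{two-counter machine} is a finite list of labeled instructions acting on two counters in $\NN_0$. An instruction has one of three forms: ``increase counter $j$ by one and go to $i'$''; ``if counter $j$ is zero, go to $i'$, and otherwise decrease it by one and go to $i''$''; or ``halt''. The machine starts at its first instruction with both counters zero. It is undecidable whether such a machine halts \citep[Chapter 14]{Minsky67}. The machines that halt form an r.e.\ set, so those that run forever do not.

A \emph{Turing machine} has finitely many states and symbols, and a partial table that maps a state and a scanned symbol to a new state, a new symbol and a move to the left or right. It halts when the table gives no instruction. It is \emph{immortal} if it runs forever from some state and some two-sided infinite tape, with no restriction on the tape contents. Immortality is undecidable \citep{Hooper66}. By compactness, a machine that is not immortal halts from all configurations within a common number of steps, and a finite search verifies this. So the immortal machines do not form an r.e.\ set.

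\subsection{Assumptions}

The univariate result concerns a family $\{F_\theta\}_{\theta\in\Theta}$, where $\Theta$ is a decidable set of rational numbers.

\begin{Massump}\label{as:M1}
Each $F_\theta$ has unbounded support. Its mean and variance are rational numbers that can be computed from $\theta$.
\end{Massump}

\begin{Massump}\label{as:M2}
For every $\delta>0$, some $F_\theta$ satisfies
\begin{equation}\label{e:ratio}
0<p_{k+1}\le\delta p_k,\qquad k=0,1,2,\ldots.
\end{equation}
\end{Massump}

\begin{Massump}\label{as:M3}
The probabilities $p_k$ of $F_\theta$ can be computed to any accuracy from $\theta$ and $k$.
\end{Massump}

The Poisson laws with rational means satisfy all three assumptions, since $p_{k+1}/p_k=\mu/(k+1)$. So do the negative binomial laws with a fixed integer number $n$ of successes and rational success probability $p$, since $p_{k+1}/p_k\le n(1-p)$. The factor result concerns one fixed marginal.

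\begin{Fassump}\label{as:F1}
The distribution $F$ on $\NN_0$ is nondegenerate, with rational mean and finite variance.
\end{Fassump}

\subsection{Main results}
\label{sse:main}

Let $\cA$ be the set of pairs $(\theta,\rho)$, with $\rho\in\QQ^q$ for some $q$, such that $\rho$ is $F_\theta$-attainable. By a \emph{hidden Markov series} we mean a function of a stationary, irreducible and aperiodic Markov chain with countably many states. Let $\cA_0\subset\cA$ consist of the pairs attained by such a series.

\begin{theorem}\label{th:uni}
Under Assumptions \ref{as:M1} and \ref{as:M2}, no set $\mathcal B$ with $\cA_0\subset\mathcal B\subset\cA$ is r.e. In particular, $\cA$ is undecidable. If Assumption \ref{as:M3} also holds, then the complement of $\cA$ is r.e., and $\cA$ is Turing equivalent to the halting problem.
\end{theorem}

Hidden Markov series are ergodic and mixing, so requiring either property does not restore decidability. For Poisson marginals, the theorem says that nonexistence always has a finite certificate, while no effective system of certificates covers existence.

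\begin{theorem}\label{th:factor}
Under Assumption \ref{as:F1}, the set of factor specifications that are $F$-attainable in every dimension is not r.e. For any fixed $\epsilon>0$, this remains true within the specifications for which
\begin{equation}\label{e:special}
\begin{gathered}
\Psi^2=0,\qquad \Sigma_Y(0)\text{ is diagonal and nonsingular},\\
\Lambda\text{ has rank }r,\qquad \max_i\lambda_i'\Sigma_Y(0)\lambda_i\le\epsilon\sigma^2 .
\end{gathered}
\end{equation}
\end{theorem}

Under \eqref{e:special}, all correlations between distinct variables are at most $\epsilon$ in absolute value, and they vanish beyond lag one. For small $\epsilon$, they lie well inside the pairwise bounds.

\begin{corollary}\label{co:class}
In the setting of either theorem, the following hold.
\begin{enumerate}[label=(\roman*)]\itemsep=0.1em
\item Consider a class of count time series models. Suppose that some algorithm terminates exactly on the inputs that the class attains. Then the class misses infinitely many attainable inputs.
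\item Consider an r.e.\ system of axioms and rules that proves no false statement of attainability. Then infinitely many attainable inputs cannot be proved attainable in it.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{co:size}
Let $F$ be Bernoulli with rational parameter in $(0,1)$. Suppose a factor specification is not $F$-attainable in every dimension. Then there is a least $n$ such that no random array $(X_{i,t})_{1\le i,t\le n}$ has marginals $F$ and covariances \eqref{e:dfm}. No computable function of the specification bounds this $n$.
\end{corollary}

\subsection{The two reductions}
\label{sse:reductions}

For a univariate stationary series, write $m(h)=\E[X_0X_h]$.

\begin{proposition}\label{pr:uni}
From a two-counter machine $\cM$ one can compute an integer $q_0$ and a finite system $\cE_\cM$ of linear equations with rational coefficients in $\mu,m(0),\ldots,m(q_0)$, with the following properties.
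\begin{enumerate}[label=(\roman*)]\itemsep=0.1em
\item Suppose a stationary $\NN_0$-valued series has unbounded support, finite variance and an ACVF tending to zero. If it satisfies $\cE_\cM$, then $\cM$ runs forever.
\item Suppose $\cM$ runs forever. Then there is $\delta>0$ such that every $F$ that satisfies \eqref{e:ratio} and has rational mean and variance is the marginal of a hidden Markov series satisfying $\cE_\cM$ and \eqref{e:maq}, for some $q$ and some $\rho\in\QQ^q$.
\end{enumerate}
\end{proposition}

The equations force the nonzero counts to come in equal pairs. The distance within a pair names a register, and the common value is its content. The pairs then line up into finite clusters, and any cluster containing a count above one records part of the computation of $\cM$. Arbitrarily large counts can therefore occur only if the computation never ends. In the other direction, the marginal and infinitely many autocovariances must all be matched exactly. We choose the cluster frequencies to match the marginal and to make the moments at short lags rational. We then solve for the law of the gaps between clusters so that the correlations at all long lags cancel. Renewal processes were used to realize given pair correlations by \citet{CL04}.

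\begin{proposition}\label{pr:factor}
Fix $F$ satisfying Assumption \ref{as:F1} and $\epsilon>0$. From a Turing machine $\cT$ one can compute a factor specification that satisfies \eqref{e:special} and is $F$-attainable in every dimension if and only if $\cT$ is immortal.
\end{proposition}

Here cross-sectional averaging recovers the factors, and the range of the counts confines them to a polytope. The polytope and the factor variances force the factors to follow a piecewise affine simulation of $\cT$. Such simulations are due to \citet{Moore90} and \citet{KCG94}, and \citet{BBKT01} combined them with Hooper's theorem. The additional difficulty is that the ACVF must be written down without knowing the computation. We hide the computation from all second moments by random masks, an idea borrowed from zero-knowledge proofs \citep{GMW91}.

\begin{remark}
The system $\cE_\cM$ includes $m(1)=m(2)=0$. In the model \eqref{e:latent}, this would force $R_Z(1)=R_Z(2)=-1$, which is impossible. So the ACVFs in Proposition \ref{pr:uni}(ii) are attainable but lie outside that model. Its maximal flexibility holds for one pair of variables at a time.
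\end{remark}

\section{Conclusion}
\label{se:conclusion}

We have shown that the exact existence problem has no algorithmic solution in two standard settings. One is univariate Poisson or negative binomial series with moving average autocorrelations. The other is count series of growing dimension with a factor covariance structure. In these settings, a model class cannot both attain every possible ACVF and come with an effective test of what it attains.

Several questions remain open. Theorem \ref{th:uni} treats the marginal parameter as part of the input, and its proof uses means that shrink as the machine grows. We do not know what happens for one fixed law such as Poisson with mean one. Theorem \ref{th:factor} allows any number of factors and uses a singular $\Sigma_\eta$. Neither theorem settles the case of bounded marginals in a fixed dimension, which includes a single binary series. The cost of matching an ACVF within a given tolerance is also of interest.

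\appendix

\section{Proofs}
\label{ap:proofs}

\subsection{Proof of Proposition \ref{pr:uni}}

Unit vectors are denoted by $e_j$, in a dimension that is clear from the context.

\subsubsection{Preliminaries: Counter graphs}

We turn $\cM$ into a finite directed graph with vertex set $V$. Each vertex $v$ carries an update $\Delta(v)\in\{-1,0,1\}^3$ and a test set $J(v)\subset\{1,2,3\}$. Unless stated otherwise, $\Delta(v)=0$ and $J(v)=\emptyset$.

Every instruction label of $\cM$ is a vertex. Every branch of an instruction, leading from label $i$ to label $i'$, becomes a path $i\to v\to v'\to i'$ through two new vertices. We set
\begin{itemize}\itemsep=0.1em
\item $\Delta(v)=e_3+e_j$ if the branch increases counter $j$;
\item $\Delta(v)=e_3-e_j$ if it decreases counter $j$;
\item $\Delta(v)=e_3$ and $J(v)=\{j\}$ if it is taken when counter $j$ is zero.
\end{itemize}
Add three vertices $\vin$, $v_*$ and $\vout$, with $J(\vin)=\{1,2,3\}$. Add edges from $\vin$ to the first label, from every label to $v_*$, and from $v_*$ to $\vout$. Finally, attach four cycles $v_*\to v\to v'\to v_*$, each through two new vertices, with $\Delta(v)=-e_1,-e_2,-e_3$ and $0$ respectively. The last is the \emph{idle cycle}. The graph has no cycle of length one or two.

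A \emph{run} is a path $\vin=v_1\to\cdots\to v_\ell=\vout$ whose counter vectors $c_k=\Delta(v_1)+\cdots+\Delta(v_k)$ lie in $\NN_0^3$, vanish in the coordinates $J(v_k)$, and end with $c_\ell=0$. Its \emph{height} is the largest entry of any $c_k$.

\begin{lemma}\label{le:runs}
If $\cM$ halts, the heights of the runs are bounded. If $\cM$ runs forever, then for every $n\ge2$ there is a run $R_n$ of height $n$ and length at most $14n$. Its third counter equals $n$ at least $n$ times, and it visits $v_*$ with counters $(0,0,k)$ for every $0\le k\le n$.
\end{lemma}

\begin{proof}
The tests and the nonnegativity of the counters force a run to follow the computation of $\cM$ until it moves to $v_*$. In this stage the third counter equals the number of steps made and bounds the sum of the other two. Afterwards no counter increases. This proves the first claim. For $R_n$, follow $n$ steps of $\cM$, move to $v_*$, and go around the idle cycle $n$ times. Then empty counters 1, 2 and 3 in this order and move to $\vout$. The length is at most $12n+4\le14n$.
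\end{proof}

\subsubsection{Preliminaries: Local rules}

The ACVF of a univariate series does not distinguish the two directions of time. We therefore describe runs by rules that are invariant under reversal.

Introduce a blank symbol $\circ$ with $\Delta(\circ)=0$ and $J(\circ)=\{1,2,3\}$, and add the arrows $\circ\to\vin$ and $\vout\to\circ$. For $v\in V$ let $e_v$ be the unit vector of $\RR^V$, and let $e_\circ=0$. The \emph{flags} are the following triples $f=(f^-,f^0,f^+)$:
\begin{itemize}\itemsep=0.1em
\item two distinct copies of $(\circ,\circ,\circ)$, numbered 1 and 2;
\item $(\circ,\circ,\vin)$ and $(\vout,\circ,\circ)$;
\item all triples with $f^0\in V$ and $f^-\to f^0\to f^+$.
\end{itemize}
Let $K$ be the number of flags plus three. A \emph{row} is a vector $y\in\NN_0^K$. It consists of one entry $y^f$ for each flag, followed by a counter vector $c(y)\in\NN_0^3$. Define the linear maps
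\begin{align*}
u(y)&=\sum_fy^f, & S(y)&=\sum_fy^fe_{f^0},\\
\widetilde S(y)&=\sum_fy^f(e_{f^-}+e_{f^+}), & D(y)&=\sum_fy^f\big(\Delta(f^+)-\Delta(f^0)\big).
\end{align*}
The rules for a sequence of rows $(y_k)_{k\in\ZZ}$ are, for all $k$:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]\itemsep=0.1em
\item $y_k^fy_k^g=0$ for flags $f\ne g$, and $y_k^f\,c(y_k)_j=0$ for $j\in J(f^0)$;
\item $S(y_{k-1})+S(y_{k+1})=\widetilde S(y_k)$;
\item $c(y_{k-1})+c(y_{k+1})=2c(y_k)+D(y_k)$;
\item $u(y_k)=1$ whenever $y_k\ne0$.
\end{enumerate}

A run $v_1,\ldots,v_\ell$ is \emph{encoded} as follows. Put $v_k=\circ$ and $c_k=0$ for $k\notin[1,\ell]$. For $0\le k\le\ell+1$, let $y_k$ have counters $c_k$, the value 1 at the flag $(v_{k-1},v_k,v_{k+1})$, and zeros at the other flags. Let $y_k=0$ for all other $k$. Since $c_{k+1}-c_k=\Delta(v_{k+1})$ for all $k$, this sequence obeys (R1)--(R4). So does a sequence whose only nonzero row is $e_1$ or $e_2$.

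\begin{lemma}\label{le:decode}
Let $(y_k)$ obey (R1)--(R3), and suppose $y_k=0$ for infinitely many positive and infinitely many negative $k$. Then $u(y_k)\ge1$ whenever $y_k\ne0$. If (R4) also holds, then every entry of every row is at most 1 or is a counter value in some run.
\end{lemma}

\begin{proof}
Suppose $I$ is a maximal nonempty interval of indices on which $y_k\ne0$ and $u(y_k)=0$. It is finite. On $I$ we have $\widetilde S(y_k)=0$, so by (R2) the map $S$ vanishes at the two rows bordering $I$. Each of these two rows is thus zero or carries a flag with $f^0=\circ$. By (R1), its counters vanish. On $I$ we also have $D(y_k)=0$, so by (R3) the counters interpolate linearly between the two bordering rows. Then $y_k=0$ on $I$, a contradiction.

Now assume (R4). Every nonzero row $y_k$ has exactly one flag $f_k$, with value 1. Put $v_k=f_k^0$, and put $v_k=\circ$ when $y_k=0$. Write $c_k=c(y_k)$. Then $c_k=0$ whenever $v_k=\circ$. Let $[a,b]$ be a maximal interval on which $v_k\in V$; it is finite. For $k\in[a,b]$, rule (R2) says that $\{v_{k-1},v_{k+1}\}$ and $\{f_k^-,f_k^+\}$ are the same unordered pair. So $f_k$ is either $(v_{k-1},v_k,v_{k+1})$ or its reversal.

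Two neighboring indices in $[a,b]$ cannot have opposite orientations, because then both $v_k\to v_{k+1}$ and $v_{k+1}\to v_k$ would be edges. After reversing the sequence if necessary, we have $f_k=(v_{k-1},v_k,v_{k+1})$ throughout $[a,b]$. Hence $v_a,\ldots,v_b$ is a path from $\vin$ to $\vout$. By (R3), the vector $c_{k+1}-c_k-\Delta(v_{k+1})$ is the same for all $a-1\le k\le b$. It is zero at $k=a-1$, because $c_{a-1}=c_a=\Delta(\vin)=0$. So the $c_k$ are the partial sums of the updates, and $c_b=c_{b+1}=0$. The tests hold by (R1). The path is therefore a run with counters $c_k$.
\end{proof}

\subsubsection{The moment equations}

Put $a_j=10^j$ for $j=1,\ldots,K$, $P=10^{K+1}$ and $q_0=3P$, and write $a=(a_1,\ldots,a_K)'$. We will use the following fact:
\begin{equation}\label{e:indep}
w\in\ZZ^K,\quad \|w\|_1\le8,\quad a'w\in P\ZZ\qquad\Longrightarrow\qquad w=0 .
\end{equation}
Indeed, $|a'w|<P$ gives $a'w=0$, and then the first nonzero entry of $w$ would be divisible by 10. Let
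\[
\cD=\{kP\pm a_i\pm a_j:\ k\in\ZZ,\ 1\le i,j\le K\}.
\]
For $k=0,1,2$, define symmetric $K\times K$ matrices $M_k$ by
\[
(M_k)_{jj}=m(kP+2a_j),\qquad (M_k)_{ij}=\tfrac12\,m(kP+a_i+a_j)\quad\text{for }i\ne j .
\]
The system $\cE_\cM$ consists of the following equations:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]\itemsep=0.1em
\item $m(h)=0$ for all $1\le h\le q_0$ with $h\notin\cD$;
\item $m(0)=2\sum_jm(2a_j)$;
\item $(M_0)_{ij}=0$ for every pair of coordinates $i,j$ whose product appears in (R1);
\item $2\alpha'M_0\alpha+2\alpha'M_2\alpha-4\alpha'M_1\beta+\beta'M_0\beta=0$ for every scalar component of (R2) and (R3), written as $\alpha'(y_{k-1}+y_{k+1})=\beta'y_k$;
\item $\mu=2\sum_f\sum_{j=1}^K(M_0)_{fj}$.
\end{enumerate}

To interpret these equations, suppose that a stationary sequence of rows $\{x_t\}$, with finite second moments, satisfies
\begin{gather}
X_t=\sum_{j=1}^K\big(x^j_{t-a_j}+x^j_{t+a_j}\big),\label{e:decomp}\\
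C_{ij}(h):=\E[x_0^ix_h^j]=0\quad\text{for all }i,j,\text{ if }|h|\le\tfrac52P\text{ and }h\notin P\ZZ.\label{e:align}
\end{gather}
Relation \eqref{e:decomp} alone gives
\begin{equation}\label{e:mC}
m(h)=\sum_{i,j}\ \sum_{s,s'=\pm1}C_{ij}(h+sa_i+s'a_j).
\end{equation}
Evaluate \eqref{e:mC} at the lags that define $M_k$. By \eqref{e:align} and \eqref{e:indep}, the only terms that survive at lag $kP+a_i+a_j$ are $C_{ij}(kP)$ and, if $i\ne j$, $C_{ji}(kP)$. Hence
\begin{equation}\label{e:read}
M_k=\tfrac12\,\E\big[x_0x_{kP}'+x_{kP}x_0'\big],\qquad k=0,1,2 .
\end{equation}
Also $\mu=2\,\E\|x_0\|_1$. So (E3), (E4) and (E5) become, respectively,
\begin{equation}\label{e:meaning}
\E[x_0^ix_0^j]=0,\qquad
\E\big[(\alpha'(x_{-P}+x_P)-\beta'x_0)^2\big]=0,\qquad
\E\big[(u(x_0)-1)\|x_0\|_1\big]=0 .
\end{equation}

\subsubsection{Proof of part (i)}

Let $\{X_t\}$ be as in part (i). Statements about its paths hold almost surely.

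\emph{Step 1: the nonzero counts form equal pairs.} Call two times \emph{partners} if both carry nonzero counts and their distance is some $2a_j$. Two different partners of the same time would be at distance $|a'w|$ from each other, with $\|w\|_1=4$. By \eqref{e:indep} this distance is not in $\cD$, so (E1) excludes it. Thus every time has at most one partner. By stationarity,
\[
m(0)-2\sum_jm(2a_j)=\E\big[X_0^2\,\mathbf 1_{\{0\text{ has no partner}\}}\big]+\sum_j\E\big[(X_0-X_{2a_j})^2\,\mathbf 1_{\{X_0X_{2a_j}>0\}}\big].
\]
By (E2), every nonzero count therefore has a partner with the same value. Define $x_t^j=\min(X_{t-a_j},X_{t+a_j})$. Then \eqref{e:decomp} holds, with at most one nonzero term in the sum.

\emph{Step 2: nearby rows are aligned.} Suppose $C_{ij}(h)>0$ and $|h|\le\frac52P$. All terms in \eqref{e:mC} are nonnegative, so $m$ is positive at the lags $h\pm a_i\pm a_j$. By (E1), these lags lie in $\cD$. In particular $h\equiv a'w\pmod P$ for some $w\in\ZZ^K$ with $\|w\|_1\le4$.

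Choose signs $s,s'$, equal if $i=j$, with $sw_i\ge0$ and $s'w_j\ge0$. Then $\widetilde w=w+se_i+s'e_j$ has $\|\widetilde w\|_1=\|w\|_1+2\le6$, and $a'\widetilde w\in\cD$. By \eqref{e:indep}, $\|\widetilde w\|_1\le2$. Hence $w=0$, which proves \eqref{e:align}.

\emph{Step 3: zero rows recur.} Fix $t$, and consider the event that $x_{t+kP}\ne0$ for all large $k$. On this event, \eqref{e:align} gives $x_s=0$ for all large $s\not\equiv t\pmod P$. By \eqref{e:decomp}, $X_{t+kP}=0$ for all large $k$. But the ACVF tends to zero, so $n^{-1}\sum_{k=1}^nX_{t+kP}\to\mu>0$ in mean square. The event therefore has probability zero. The same argument applies as $k\to-\infty$.

\emph{Step 4: conclusion.} By the first two relations in \eqref{e:meaning}, each sequence $(x_{t+kP})_{k\in\ZZ}$ obeys (R1)--(R3). Step 3 and Lemma \ref{le:decode} show that $(u(x_0)-1)\|x_0\|_1\ge0$. The third relation in \eqref{e:meaning} then gives (R4). By Lemma \ref{le:decode} and Step 1, every $X_t$ is at most 1 or is a counter value in some run. If $\cM$ halted, $X_t$ would be bounded by Lemma \ref{le:runs}. Hence $\cM$ runs forever. \qed

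\subsubsection{Proof of part (ii)}

Assume that $\cM$ runs forever. Take a sequence $(y_k)$ that encodes a run, or whose only nonzero row is $e_1$ or $e_2$. Write the value $y_k^j$ at the two times $kP\pm a_j$, and zero at all other times. Shift the result so that its first nonzero entry is at time 0. We call the outcome a \emph{word} $\xi$, and write $\tau(\xi)$ for the time of its last nonzero entry. Let $\cW$ be the set of words.

The rows $e_1$ and $e_2$ give words $\zeta_1$ and $\zeta_2$. They consist of two ones, at distance 20 and 200 respectively. The run $R_n$ gives a word $\xi_n$. By Lemma \ref{le:runs}, $\tau(\xi_n)\le15nP$, and $\xi_n$ has at most $120n$ nonzero entries. None of them exceeds $n$, and at least $n$ of them equal $n$.

For $k,h\ge1$ put
\[
N_k(\xi)=\#\{t:\xi(t)=k\},\qquad w_h(\xi)=\sum_t\xi(t)\xi(t+h).
\]
Write $N=(N_k)_{k\ge1}$ and $w=(w_1,\ldots,w_{q_0})'$. For weights $\nu$ on $\cW$, let $N_k(\nu)=\sum_\xi\nu(\xi)N_k(\xi)$, and define $w_h(\nu)$ in the same way. Let $\cV\subset\RR^{q_0}$ be the real span of the vectors $w(\nu)$, over all finitely supported, signed, rational $\nu$ with $N(\nu)=0$. These are the directions in which the moments at short lags can move while the marginal stays fixed.

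\begin{lemma}\label{le:quadratic}
If $b\in\QQ^{q_0}$ is orthogonal to $\cV$, then there are $\gamma_1,\gamma_2\in\QQ$ such that
\[
b'w(\xi)=\sum_{k\ge1}(\gamma_1k+\gamma_2k^2)N_k(\xi),\qquad\xi\in\cW .
\]
\end{lemma}

\begin{proof}
The map $N(\nu)\mapsto b'w(\nu)$, for finitely supported rational $\nu$, is well defined and $\QQ$-linear. Extend it to all finitely supported rational sequences. This gives rational numbers $\varphi(k)$ with
\begin{equation}\label{e:phi}
b'w(\xi)=\sum_{k\ge1}\varphi(k)N_k(\xi),\qquad\xi\in\cW .
\end{equation}
Put $\varphi(0)=0$ and fix $k\ge0$. By Lemma \ref{le:runs}, some run visits $v_*$ with counters $(0,0,k)$. Insert three idle cycles at this visit to get a word $\xi$, and four to get a word $\widetilde\xi$. The two encodings differ only in that a stretch of rows with period three is longer by one period. Each added row has one flag and counters $(0,0,k)$. So the right side of \eqref{e:phi} increases by $6\varphi(1)+6\varphi(k)$.

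Lags up to $3P$ only link rows at most three apart. Thus $b'w(\xi)$ is the sum of a fixed quadratic form over all windows of four consecutive rows. Passing to $\widetilde\xi$ adds one copy of each of the three windows of the periodic stretch, and changes nothing else. The entries of these windows are constants or equal to $k$. So the left side of \eqref{e:phi} increases by a fixed polynomial in $k$ of degree at most two. Hence $\varphi$ is such a polynomial on $\NN_0$. It has rational values and $\varphi(0)=0$, which proves the lemma.
\end{proof}

Now let $F$ satisfy \eqref{e:ratio}, with rational mean and variance. We take $\delta$ small enough in terms of $\cM$. All constants in $O(\cdot)$ depend only on $\cM$.

\emph{Step 1: matching the marginal.} Choose finitely supported rational $\nu_1,\ldots,\nu_s$ with $N(\nu_i)=0$, such that the vectors $w(\nu_i)$ span $\cV$. Let $\cW_0$ be the union of their supports, and let $\nu_0$ be the indicator function of $\cW_0$. These choices do not depend on $F$. As $\cW_0$ is finite and all $p_k$ are positive, there is $0<\varepsilon\le\delta p_1$ with $\varepsilon N_k(\nu_0)\le\delta p_k$ for all $k\ge1$. Put $\widetilde p_k=p_k-\varepsilon N_k(\nu_0)$, and consider the equations
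\[
z_k=\widetilde p_k-\sum_{n>k}z_n\frac{N_k(\xi_n)}{N_n(\xi_n)},\qquad k\ge2 .
\]
The ratios are at most 120. For small $\delta$ we have $120\sum_{n>k}p_n\le p_k/2\le\widetilde p_k$. So the right side maps the set $\{0\le z_k\le p_k\text{ for all }k\}$ into itself, and it is a contraction in the norm $\sup_k|z_k|/p_k$. Let $(z_k)$ be its fixed point.

Give $\xi_n$ the weight $z_n/N_n(\xi_n)\le p_n/n$. These weights contribute exactly $\widetilde p_k$ to $N_k$ for $k\ge2$, and $O(\delta p_1)$ to $N_1$. Give each of $\zeta_1,\zeta_2$ a quarter of the remaining part of $\widetilde p_1$; this weight is $\frac14p_1(1+O(\delta))$. Adding $\varepsilon\nu_0$, we obtain nonnegative weights $\nu^*$ with $N_k(\nu^*)=p_k$ for all $k\ge1$.

\emph{Step 2: making the moments at short lags rational.} For every rational $b$ orthogonal to $\cV$, Lemma \ref{le:quadratic} gives
\[
b'w(\nu^*)=\gamma_1\mu+\gamma_2(\sigma^2+\mu^2)\in\QQ .
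\]
The sums converge absolutely, because $w_h(\xi)\le\sum_kk^2N_k(\xi)$. The orthogonal complement of $\cV$ has a rational basis. So the affine space $w(\nu^*)+\cV$ is defined by rational equations, and its rational points are dense in it. We can thus choose real $t_i$ with $|\sum_it_i\nu_i|\le\varepsilon\nu_0$ such that $\nu=\nu^*+\sum_it_i\nu_i$ satisfies
\begin{equation}\label{e:nu}
\nu\ge0,\qquad N_k(\nu)=p_k\quad(k\ge1),\qquad w(\nu)\in\QQ^{q_0}.
\end{equation}

\emph{Step 3: the law of the gaps.} Let $\bar\nu=\sum_\xi\nu(\xi)$, and let $\xi$ be a random word with law $\nu/\bar\nu$. Define
\begin{align*}
A(z)&=\E\sum_t\xi(t)z^{\tau(\xi)-t}, & B(z)&=\E\sum_t\xi(t)z^t,\\
H(z)&=\E\, z^{\tau(\xi)}, & W(z)&=\sum_{h>q_0}w_h(\nu)z^{h-q_0-1}.
\end{align*}
By \eqref{e:nu}, $\bar\nu A(1)=\bar\nu B(1)=\mu$. Let $A_0(z)=1+\frac12(z^{20}+z^{200})$. A zero of $A_0$ in the closed unit disc would require $z^{20}=z^{200}=-1$, which is impossible. Fix $R>1$ such that $A_0$ has no zero in $\{|z|\le R\}$.

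For small $\delta$ we have $\sum_{n\ge2}p_nn^4R^{15nP}=O(\delta p_1)$. The additional weights on the fixed finite set $\cW_0$ are at most $2\delta p_1$. Hence all four series converge absolutely on $\{|z|\le R\}$, and uniformly on this disc,
\[
A=A_0+O(\delta),\qquad B=A_0+O(\delta),\qquad H=O(1).
\]
Moreover $\bar\nu=\frac12\mu(1+O(\delta))=O(\delta)$. Choose a polynomial $\widetilde W$ with rational coefficients such that $|\widetilde W-W|\le\delta\mu^2$ on the disc, and set
\[
U(z)=\frac{\frac14\mu^2A_0(z)^2+(1-z)(\widetilde W(z)-W(z))}{\bar\nu^2A(z)B(z)},\qquad Q(z)=z^{q_0+1}U(z)H(z).
\]
Then $U=1+O(\delta)$ and $Q=O(1)$ on the disc, and $U(1)=Q(1)=1$. Define
\begin{equation}\label{e:g}
g(z)=\frac{\bar\nu z^{q_0+1}U(z)}{1-z+\bar\nu Q(z)}=\sum_{j>q_0}g_jz^j .
\end{equation}

We claim that all $g_j$, $j>q_0$, are positive. Let $R_1=(1+R)/2$. The denominator in \eqref{e:g} is real on the real axis, positive at 1, and negative at $R_1$ for small $\delta$. So it has a zero $z_*\in(1,R_1)$, and it equals
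\[
(z_*-z)\Big(1-\bar\nu\,\frac{Q(z)-Q(z_*)}{z-z_*}\Big).
\]
By the maximum principle, the divided difference is $O(1)$ on the disc. Therefore
\[
g(z)=\bar\nu z^{q_0+1}\,\frac{1+\psi(z)}{z_*-z},\qquad \psi=O(\delta)\text{ on }\{|z|\le R\}.
\]
By Cauchy's estimates, the Taylor coefficients of $\psi$ satisfy $\sum_i|\psi_i|R_1^i=O(\delta)$. For small $\delta$ it follows that
\[
g_{q_0+1+n}=\bar\nu z_*^{-n-1}\Big(1+\sum_{i=0}^n\psi_iz_*^i\Big)>0,\qquad n\ge0 .
\]
The series \eqref{e:g} converges for $|z|<z_*$, and $g(1)=1$. So $(g_j)$ is a probability distribution. From \eqref{e:g},
\begin{equation}\label{e:renewal}
1-Hg=\frac{1-z}{1-z+\bar\nu Q},\qquad \frac{g}{1-Hg}=\frac{\bar\nu z^{q_0+1}U}{1-z}.
\end{equation}
The first identity shows that $(Hg)'(1)=1/\bar\nu$.

\emph{Step 4: the series.} Lay down independent words with law $\nu/\bar\nu$. Let the distances from the end of one word to the start of the next have law $(g_j)$, independently of each other and of the words. Formally, take the Markov chain on triples $(\xi,j,i)$ with $\nu(\xi)>0$, $j>q_0$ and $0\le i<\tau(\xi)+j$. It increases $i$ by one until the cycle ends, and then draws a new pair $(\xi,j)$ and sets $i=0$.

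This chain is irreducible and aperiodic. Its mean cycle length is $(Hg)'(1)=1/\bar\nu$, so its stationary probabilities are $\nu(\xi)g_j$. Run it in stationarity, and let $X_t=\xi(i)$ when its state at time $t$ is $(\xi,j,i)$. Then $\Prob(X_t=k)=N_k(\nu)=p_k$ for $k\ge1$, so $X_t$ has law $F$.

Two nonzero counts either lie in the same word, or are separated by $n\ge1$ gaps and $n-1$ complete words. Summing over these cases and using \eqref{e:renewal}, we get for $|z|<1$
\begin{align*}
\sum_{h\ge1}m(h)z^h&=\sum_{h=1}^{q_0}w_h(\nu)z^h+z^{q_0+1}W(z)+\bar\nu A(z)B(z)\frac{g(z)}{1-H(z)g(z)}\\
&=\sum_{h=1}^{q_0}w_h(\nu)z^h+z^{q_0+1}\Big(\widetilde W(z)+\frac{\mu^2A_0(z)^2}{4(1-z)}\Big).
\end{align*}
All coefficients on the right are rational. From some lag on, they equal $\mu^2A_0(1)^2/4=\mu^2$. This proves \eqref{e:maq} with a rational $\rho$.

It remains to check $\cE_\cM$. Nonzero counts in different words are more than $3P$ apart, and their distances within a word lie in $\cD$. This gives (E1). Let $x_t$ be the row centered at time $t$, with $x_t=0$ if there is none. Then \eqref{e:decomp} holds with at most one nonzero term. Nonzero rows of different words are more than $3P$ apart. Hence \eqref{e:align} holds, and every sequence $(x_{t+kP})_k$ obeys (R1)--(R4). Now (E2) follows from $m(0)=2\sum_j\E[(x_0^j)^2]$ and \eqref{e:read}, while (E3)--(E5) follow from \eqref{e:meaning}. \qed

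\subsection{Proof of Proposition \ref{pr:factor}}

The notation of this section is independent of the previous one. For a set $\cR$ of ordered pairs, an \emph{$\cR$-path} is a sequence $(v_t)_{t\in\ZZ}$ with $(v_t,v_{t-1})\in\cR$ for all $t$.

\subsubsection{Preliminaries: A masked simulation}

\begin{lemma}\label{le:mask}
From $\cT$ one can compute rational polytopes $\Pi_1,\ldots,\Pi_n\subset[-1,1]^6\times[-1,1]^6$, possibly empty, whose union $\cR^*$ has two properties. If an $\cR^*$-path exists, then $\cT$ is immortal. If $\cT$ is immortal, then there is a stationary random $\cR^*$-path $\{W_t\}$ such that each of the six coordinates of $W_t$ is uniform on $[-1,1]$.
\end{lemma}

\begin{proof}
Identify the states with distinct rationals in $[0,1]$, and the symbols with $0,\ldots,b-1$. The maps $\phi_i(x)=(2i+x)/(2b)$ send $[0,1]$ onto disjoint subintervals of $[0,1]$. Code a symbol sequence $(i_1,i_2,\ldots)$ by $\lim_k\phi_{i_1}\circ\cdots\circ\phi_{i_k}(0)$. Code a configuration by the point of $[0,1]^3$ that lists its state, its left half-tape and its right half-tape. Both half-tapes are read outward from the head, and the right one begins with the scanned symbol.

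Suppose that in state $s$, reading $i$, the machine writes $i'$ and enters state $s'$. The step acts on codes by
\begin{align*}
(s,x,\phi_i(y))&\mapsto(s',\phi_{i'}(x),y) &&\text{for a move to the right},\\
(s,\phi_j(x),\phi_i(y))&\mapsto(s',x,\phi_j(\phi_{i'}(y))) &&\text{for a move to the left},
\end{align*}
where $j$ is any symbol. Let $\cR$ consist of all pairs (image, argument) of these forms, with $x,y\in[0,1]$. It is a finite union of rational polytopes.

Decode any $x\in[0,1]$ as follows. If $x=\phi_i(x')$ with $x'\in[0,1]$, output $i$ and continue with $x'$. Otherwise output zeros forever. This decoding turns an $\cR$-path into an infinite computation, so a path can exist only if $\cT$ is immortal. Conversely, let $\cT$ be immortal. The configurations from which it never halts, viewed from the head, form a nonempty compact set. One step of $\cT$ maps this set continuously into itself. By the Krylov--Bogolyubov theorem, this map has an invariant probability measure. Coding and extending to negative times gives a stationary $\cR$-path $\{V_t\}$.

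Say that $w=(u,\widetilde u)\in[-1,1]^3\times[-1,1]^3$ \emph{represents} $v\in[0,1]^3$ if $\widetilde u-u\equiv v\pmod2$ in each coordinate. Each $w$ represents at most one $v$. Let $\cR^*$ consist of the pairs that represent a pair in $\cR$. Splitting according to the finitely many possible multiples of 2 shows that $\cR^*$ is a computable finite union of rational polytopes. Every $\cR^*$-path represents an $\cR$-path.

Given $\{V_t\}$, take i.i.d.\ vectors $U_t$, uniform on $[-1,1)^3$ and independent of $\{V_t\}$. Let $\widetilde U_t$ be $U_t+V_t$ reduced modulo 2 into $[-1,1)^3$. Then $W_t=(U_t,\widetilde U_t)$ has the required properties.
\end{proof}

\subsubsection{The factor specification}

Let $k_-$ and $k_+\le\infty$ be the infimum and supremum of the support of $F$. Put $\kappa=\min(\mu-k_-,k_+-\mu)$, a positive rational number. Choose an atom $k^*\ge\mu+\kappa$ of $F$, and let $p_*=\min(p_{k_-},p_{k^*})$. Fix an integer $N_0\ge12$ with $2/\sqrt{N_0}\le p_*$ and $4\kappa^2/N_0\le\epsilon\sigma^2$. The constants $\kappa$ and $N_0$ do not depend on $\cT$ and are built into the algorithm. Set $N=nN_0$.

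A \emph{block} is a pair $(a,z)\in\RR^N\times\RR$. Let $\Sigma_0$ be the diagonal covariance matrix of six blocks, with variance $1/N$ for every coordinate of $a$ and variance $1/3$ for $z$. Let $r=12(N+1)$ and
\[
\Psi=\begin{pmatrix}0&0\\ I&0\end{pmatrix},\qquad \Sigma_\eta=\begin{pmatrix}\Sigma_0&0\\0&0\end{pmatrix}.
\]
Then $\Sigma_Y$ is the ACVF of $Y_t=(\omega_t',\omega_{t-1}')'$, where $\{\omega_t\}$ is white noise with covariance $\Sigma_0$. Write a point of $\RR^r$ as twelve blocks $(a^l,z^l)$, with the first six for the current time and the last six for the previous time.

Describe each polytope $\Pi_i$ by finitely many rational inequalities $\sum_{l=1}^{12}\gamma_lw_l\le\gamma_0$, scaled so that $\sum_{l=0}^{12}|\gamma_l|\le1/N$. Let
\[
\mathcal U=\{u\in(N^{-1}\ZZ)^N:\ \|u\|_\infty\le1,\ \|u\|_2\le2\}.
\]
Let $\cL$ be the following finite family of linear forms on $\RR^r$:
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]\itemsep=0.1em
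\item $u'a^l$ and $\pm z^l/N$, for $u\in\mathcal U$ and $l=1,\ldots,12$;
\item the forms
\[
\frac1{12}\sum_{l=1}^{12}s_la^l_{j_l}+\sum_{l=1}^{12}\gamma_ls_lz^l-\gamma_0s_1a^1_{j_1},
\]
one for each \emph{pattern} $(j_l,s_l)_{l\le12}$ with $j_l\in\{1,\ldots,N\}$ and $s_l=\pm1$, and each inequality describing $\Pi_i$, where $i\equiv j_1+j_2\pmod n$.
\end{enumerate}
The family $\cL$ is closed under negation, and it contains a nonzero multiple of every coordinate. Under the covariance $\Sigma_Y(0)$, each form has standard deviation at most $2/\sqrt N$. For (L2) this follows from Minkowski's inequality, which gives the bound $N^{-1/2}+N^{-1}$. Let the rows of $\Lambda$ be the forms $\kappa f$, $f\in\cL$. Then \eqref{e:special} holds.

\begin{lemma}\label{le:polytope}
If a zero-mean series $\{Y_t\}$ with ACVF $\Sigma_Y$ satisfies $f(Y_t)\le1$ almost surely for all $f\in\cL$ and all $t$, then $\cT$ is immortal. If $\cT$ is immortal, then a stationary series with these properties exists.
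\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{e:sphere}
\|a\|_2\ge1\ \text{ and }\ u'a\le1\text{ for all }u\in\mathcal U\qquad\Longrightarrow\qquad a=\pm e_j\text{ for some }j .
\end{equation}
Let $\widehat a=a/\|a\|_2$. If $\widehat a=\pm e_j$, take $u=\widehat a$ to get $a=\widehat a$. Otherwise all $|\widehat a_j|<1$. Let $|u_j|$ be the least multiple of $1/N$ strictly above $|\widehat a_j|$, and choose its sign so that $u_j\widehat a_j\ge0$. Then $\|u\|_\infty\le1$ and $\|u\|_2\le1+N^{-1/2}$, so $u\in\mathcal U$. But $u'a\ge u'\widehat a>1$, a contradiction.

Let $\{Y_t\}$ be as in the first claim. By its ACVF, the last six blocks of $Y_t$ equal the first six blocks of $Y_{t-1}$ almost surely. By \eqref{e:sphere}, $\|a_t^l\|_2\le1$, while $\E\|a_t^l\|_2^2=1$. So $\|a_t^l\|_2=1$, and \eqref{e:sphere} gives $a_t^l=s_t^le_{j_t^l}$ for some sign $s_t^l$ and index $j_t^l$. Put $W_t=(s_t^lz_t^l)_{l\le6}$. The forms (L2) for the pattern that occurs at time $t$ take the values $1+\sum_l\gamma_lw_l-\gamma_0$, where $w=(W_t,W_{t-1})$. Since these values are at most 1, the pair $(W_t,W_{t-1})$ lies in one of the $\Pi_i$. Thus $\{W_t\}$ is almost surely an $\cR^*$-path, and $\cT$ is immortal.

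Conversely, take $\{W_t\}$ from Lemma \ref{le:mask}. Let $i_t$ be the least index with $(W_t,W_{t-1})\in\Pi_{i_t}$. Draw uniform signs $s_t^l$ for $l\le6$, and uniform indices $j_t^l\in\{1,\ldots,N\}$ for $l\le6$, $l\ne2$. All these draws are independent of each other and of $\{W_t\}$. Define $j_t^2\equiv i_t-j_t^1\pmod N$. Given $\{W_t\}$, this index is also uniform. Let $\omega_t$ consist of the blocks
\[
(a_t^l,z_t^l)=s_t^l\,(e_{j_t^l},W_t^l),\qquad l=1,\ldots,6,
\]
and let $Y_t=(\omega_t',\omega_{t-1}')'$.

Because of the independent signs, the blocks have mean zero, and blocks with different $(l,t)$ are uncorrelated. Within a block, $j_t^l$ is uniform and independent of $W_t^l$, which has mean 0 and variance $1/3$. So $\{\omega_t\}$ is white noise with covariance $\Sigma_0$, whatever the underlying computation is.

The forms (L1) are clearly at most 1 at $Y_t$. Consider a form (L2). If its pattern is the one that occurs at time $t$, then its polytope is $\Pi_{i_t}$, since $n$ divides $N$. The form is then at most 1. Otherwise its first term is at most $11/12$, and the remaining terms add at most $1/N\le1/12$.
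\end{proof}

\subsubsection{Passing between factors and counts}

Suppose the specification is $F$-attainable in every dimension. Take a series that attains it in dimension $kd_0$. For $f\in\cL$, let $\chi^{(k)}_{f,t}$ be the average of $(X_{i,t}-\mu)/\kappa$ over the $k$ components that repeat the row $\kappa f$. These averages have mean zero. Their squares are uniformly integrable, by Jensen's inequality and because all counts have the same law. By \eqref{e:dfm}, the ACVF of the $d_0$-vector series $\{\chi_t^{(k)}\}$ tends to $\kappa^{-2}\Lambda\Sigma_Y(h)\Lambda'$ as $k\to\infty$. A weak limit $\{\chi_t\}$ along a subsequence therefore has mean zero and exactly this ACVF.

In particular, $\chi_t$ lies in the column space of $\Lambda$ almost surely. As $\Lambda$ has rank $r$, we can write $\chi_{f,t}=f(Y_t)$ for a zero-mean series $\{Y_t\}$ with ACVF $\Sigma_Y$. If $\kappa=\mu-k_-$, all the averages are at least $-1$. If $\kappa=k_+-\mu$, they are all at most 1. These bounds pass to the limit. Since $\cL$ is closed under negation, in both cases $f(Y_t)\le1$ for all $f\in\cL$. By Lemma \ref{le:polytope}, $\cT$ is immortal.

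Conversely, let $\cT$ be immortal, and take the stationary series $\{Y_t\}$ of Lemma \ref{le:polytope}. Put $\chi_{i,t}=\lambda_i'Y_t/\kappa$. Then $|\chi_{i,t}|\le1$, $\E\chi_{i,t}=0$, and
\[
\pi_i:=\E|\chi_{i,t}|\le2/\sqrt N\le p_*\le\tfrac12 .
\]
Let $F_+$ and $F_-$ be the laws on the two points $k_-,k^*$ with means $\mu+\kappa$ and $\mu-\kappa$. Since $\pi_i\le p_*$,
\[
G_i=\frac{F-\frac12\pi_i(F_++F_-)}{1-\pi_i}
\]
is a probability distribution on $\NN_0$, and its mean is $\mu$. Given $\{Y_t\}$, draw the $X_{i,t}$ independently from the mixtures
\[
\max(\chi_{i,t},0)\,F_++\max(-\chi_{i,t},0)\,F_-+(1-|\chi_{i,t}|)\,G_i .
\]
The three mixing weights have means $\pi_i/2$, $\pi_i/2$ and $1-\pi_i$, so $X_{i,t}$ has law $F$. Its conditional mean is $\mu+\lambda_i'Y_t$. Conditional independence now gives \eqref{e:dfm}, and the series is stationary in every dimension. \qed

\subsection{Proofs of results in Section \ref{sse:main}}

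\begin{proof}[Proof of Theorem \ref{th:uni}]
By Assumption \ref{as:M1}, a pair $(\theta,\rho)$ determines computable rational values of $\mu$ and of all $m(h)$. One can therefore check whether it satisfies $\cE_\cM$. Let $\cA_0\subset\mathcal B\subset\cA$. By Proposition \ref{pr:uni} and Assumption \ref{as:M2}, $\cM$ runs forever if and only if some member of $\mathcal B$ satisfies $\cE_\cM$. If $\mathcal B$ were r.e., the machines that run forever would form an r.e.\ set, which is false. Moreover, with an oracle for $\cA$ one can decide halting, by running $\cM$ in parallel with the search for such a member.

Now suppose Assumption \ref{as:M3} holds, and fix $(\theta,\rho)$. Let $X$ have law $F_\theta$, and put
\[
\epsilon_n=2\big(\E[X^2]\,\E[\max(X-n,0)^2]\big)^{1/2}.
\]
These numbers are computable and tend to zero.Consider the problem of finding a law for $(X_{-n},\ldots,X_n)$ on $\{0,\ldots,n\}^{2n+1}$ such that each coordinate is distributed as $\min(X,n)$ and $|\E[X_sX_t]-m(t-s)|\le\epsilon_n$ for all $s,t$. If $\rho$ is attainable, truncation and the Cauchy--Schwarz inequality give a solution for every $n$. If there is a solution for every $n$, then a weak limit has marginals $F_\theta$ and, by uniform integrability, product moments $m$. So $\rho$ is attainable by Remark \ref{re:weak}.

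For each $n$, the minimum over the probability simplex of the largest violation of a constraint can be computed to any accuracy by rational linear programming. If it is positive, this is detected in finite time. Hence the complement of $\cA$ is r.e., and $\cA$ can be decided with an oracle for the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:factor}]
By Proposition \ref{pr:factor}, an enumeration of the attainable specifications, or of those among them that satisfy \eqref{e:special}, would give an enumeration of the immortal Turing machines. No such enumeration exists, as noted in Section \ref{sse:comput}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:class}]
The inputs attained by the class in (i), or proved attainable in (ii), form an r.e.\ subset of the attainable inputs. Adding finitely many elements to an r.e.\ set leaves it r.e. By Theorems \ref{th:uni} and \ref{th:factor}, infinitely many attainable inputs are therefore missing.
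\end{proof}

\begin{proof}[Proof of Corollary \ref{co:size}]
If suitable arrays exist for all $n$, then compactness and Remark \ref{re:weak} give attainability in every dimension. So the least $n$ exists. For a given $n$, the existence of an array is a finite linear program with rational data, and hence decidable. A computable bound on the least $n$ would thus decide attainability in every dimension, contrary to Theorem \ref{th:factor}.
\end{proof}

\end{document}
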